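# RECONSTRUCTION DISTANCE BETWEEN DATASETS CHARACTERIZES TRANSFER RISK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shekkizhar and Ortega proposed to predict transfer between two datasets by reconstructing each point of one from the other, using Non Negative Kernel regression (NNK), and averaging the errors. We prove that a distance of this form equals the minimax transfer risk over Hölder classes, up to a factor that depends only on the dimension and the smoothness. The result holds for every pair of datasets, every order of smoothness, and all levels of label noise and label drift. It extends to every pair of distributions and to classification. The key step is the construction of a single prior that is least favorable, up to a constant, at all points of the space at once. For smoothness below one, the distance is a regularized NNK distance. For smoothness above one, signed weights are necessary, and in dimension two or more every kernel chosen before seeing the data misjudges the risk of some dataset by a polynomial factor.

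***Index Terms***— Dataset distance, transfer learning, covariate shift, minimax risk, local interpolation, Whitney extension.

## 1. INTRODUCTION

Deciding whether labels collected on a source dataset will be useful on a target dataset is a basic problem in machine learning. Divergences based on a hypothesis class [1, 2] give upper bounds on the target error, and optimal transport distances [3] correlate with it in experiments. Sharper statements are available in nonparametric models. The transfer exponent of [4] and the similarity measure of [5] use the source mass of balls around target points, and [6] also lets the labels drift. However, these works assume smoothness at most one, and their lower bounds concern the hardest pair of distributions in a family. Bounds tailored to a given design are known in special cases, such as Lipschitz regression on an interval with a doubling design [7] and noiseless recovery with a uniform target [8].

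Another line of work relies on convexity. For a single target point, Donoho [9] identified the minimax risk through an optimal recovery problem. For many target points, Juditsky and Nemirovski [10] compute a linear estimator by semidefinite programming and show that it is optimal up to logarithmic factors, over a family of convex sets that includes symmetric polytopes. Ellipsoids are treated up to constants in [11]. These characterizations couple all the target points, and they do not reduce the risk to the neighborhoods of individual points.

Such a reduction is suggested by the NNK distance of Shekkizhar and Ortega [12], which builds on their neighborhood construction [13]. It is asymmetric, uses no labels, and averages one reconstruction error per point. They observed experimentally that it tracks accuracy under image corruptions. In this paper, we show that average reconstruction error, measured in the right norm, *is* the minimax transfer risk up to a constant. There is no condition on the datasets and no logarithmic loss. To our knowledge this is new for smoothness above one even when source and target coincide. We then determine what the original NNK distance measures, and show that the triangle inequality stated for it in [12] cannot hold for any distance that characterizes transfer.

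## 2. PRELIMINARIES AND BACKGROUND

### 2.1. Notation

Fix $d\ge1$ and $s>0$, and let $r=\lceil s\rceil-1$ and $\alpha=s-r\in(0,1]$. The Hölder ball $\mathcal F$ consists of the $f\in C^r(\mathbb R^d)$ with

$$|\partial^\beta f|\le1\quad(|\beta|\le r),\qquad |\partial^\beta f(x)-\partial^\beta f(y)|\le|x-y|^\alpha\quad(|\beta|=r).$$

By the Arzelà–Ascoli theorem, $\mathcal F$ is compact under locally uniform convergence of the derivatives up to order $r$, and closed under pointwise limits. For a finite signed measure $\mu$ we put $\|\mu\|_*=\sup_{f\in\mathcal F}\int f\,d\mu$. We write $\delta_x$ for a point mass, $|\cdot|$ for the Euclidean norm, and $B(x,h)$ for a closed ball. Unless stated otherwise, positive constants $c,C$ and those implicit in $\asymp$ depend only on $d$ and $s$.

The target $\mathcal D_1\subset\mathbb R^d$ has $M$ points. The source $\mathcal D_2=\{x_1,\dots,x_N\}$ has labels

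$$y_i=\eta(x_i)+b_i+\sigma\zeta_i,\qquad \eta\in\mathcal F,\quad |b_i|\le\epsilon_i, \tag{1}$$

where the $\zeta_i$ are independent standard Gaussians and $\sigma,\epsilon_i\ge0$ are known. The unknown drift $b_i$ accounts for a difference between the source task and the target task. Covariate shift is the case $\epsilon=0$. Labeled target points can be added to $\mathcal D_2$ with $\epsilon_i=0$. The minimax transfer risk, with the infimum over all estimators, is

$$\mathcal R^*(\mathcal D_1|\mathcal D_2)=\inf_{\hat\eta}\ \sup_{\eta,b}\ \frac1M\sum_{x\in\mathcal D_1}\mathbb E\,(\hat\eta(x)-\eta(x))^2 .$$

### 2.2. NNK distance and reconstruction distance

For a kernel $K$ with feature map $\phi$, let

$$\mathcal J(x)=\min_{\theta\ge0}\Big\|\phi(x)-\sum_i\theta_i\phi(x_i)\Big\|^2+\sigma^2|\theta|^2,\qquad NNK_\sigma(\mathcal D_1|\mathcal D_2)=\frac1M\sum_{x\in\mathcal D_1}\mathcal J(x). \tag{2}$$

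At $\sigma=0$ this is the average squared residual of [12], with all of $\mathcal D_2$ as candidate neighbors. We keep its form, change the norm, and allow weights of both signs.

**Definition 1.** *The reconstruction error of a point and the reconstruction distance are*

$$\omega(x)=\min_{\theta\in\mathbb R^N}\Big\|\delta_x-\sum_i\theta_i\delta_{x_i}\Big\|_*+\sum_i\epsilon_i|\theta_i|+\sigma|\theta|,\qquad RD(\mathcal D_1|\mathcal D_2)=\frac1M\sum_{x\in\mathcal D_1}\omega(x)^2. \tag{3}$$

With $\theta(x)$ the minimizer of least norm, the associated estimator is

$$\hat\eta(x)=\sum_i\theta_i(x)\,y_i. \tag{4}$$

Problem (3) can be solved within a constant factor in polynomial time. Indeed, for $E=\mathcal D_2\cup\{x\}$, consider polynomials $(\pi_y)_{y\in E}$ of degree at most $r$ with $|\partial^\beta\pi_y(y)|\le1$ and $|\partial^\beta(\pi_y-\pi_z)(z)|\le|y-z|^{s-|\beta|}$ for $|\beta|\le r$. Whitney's theorem [14, Ch. VI] states that they are the Taylor polynomials of a function in $C\mathcal F$. Conversely, the Taylor polynomials of any function in $c\mathcal F$ satisfy these inequalities. So $\|\cdot\|_*$ may be replaced by the value of a linear program with $O(N^2)$ constraints.

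## 3. THEORETICAL ANALYSIS OF TRANSFER WITH RECONSTRUCTION DISTANCE

### 3.1. A general characterization of transfer risk

We begin with **regression** on fixed datasets, and then treat random samples and classification. Proofs are given in the supplementary material.

**Theorem 1.** *There is $c=c(d,s)>0$ such that, for all datasets $\mathcal D_1,\mathcal D_2$ and all $\sigma,\epsilon_i\ge0$,*

$$c\cdot RD(\mathcal D_1|\mathcal D_2)\ \le\ \mathcal R^*(\mathcal D_1|\mathcal D_2)\ \le\ RD(\mathcal D_1|\mathcal D_2). \tag{5}$$

*Moreover, neither the estimator nor the prior behind these bounds depends on the target:*

1. *The estimator (4) satisfies $\mathbb E(\hat\eta(x)-\eta(x))^2\le\omega(x)^2$ for all $x$ and all $(\eta,b)$ allowed in (1).*
2. *There is a prior on these $(\eta,b)$ under which every estimator satisfies $\mathbb P\big(|\hat\eta(x)-\eta(x)|\ge c\,\omega(x)\big)\ge1/50$ for every $x\in\mathbb R^d$.*

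**Remark 1.** The upper bound, and the lower bound for a single target point, follow the classical argument of [9]. The new content is that the worst case over functions can be exchanged with the average over target points. Convexity alone does not permit this. If $\mathcal F$ is replaced by the unit ball of a kernel space, and the target features are orthonormal and orthogonal to the source, then every reconstruction error is $1$ while the estimator $0$ has risk at most $1/M$.

**Remark 2.** For $s>1$ the directions of the neighbors matter. Let $\sigma=\epsilon=0$, $\mathcal D_1=\{0\}$ and $t\to0$. The source $\{te_1,2te_1\}$ gives $\omega(0)\le Ct^{\min(s,2)}$, using the weights $(2,-1)$. The source $\{te_1,2te_2\}$ gives $\omega(0)\ge ct$, because $z\mapsto2t-2z_1-z_2$ vanishes on it. The distances from target to source are the same in both cases. Hence neither nearest neighbor distances, nor Wasserstein distances, nor the ball masses of [4, 5] determine the risk.

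Next, let $x_1,\dots,x_N$ be independent samples from a distribution $P$, with $\sigma=1$ and $\epsilon=0$, and let $Q$ be a target distribution. Define

$$\mathcal R^*(Q|P)=\inf_{\hat\eta}\sup_{\eta\in\mathcal F}\mathbb E\!\int(\hat\eta-\eta)^2dQ,\qquad \omega_P(x)=\sup\Big\{f(x):f\in\mathcal F,\ N\!\int f^2dP\le1\Big\},$$

where the estimator may depend on $P$ and $Q$.

**Corollary 1.1.** *For all $N$, $P$ and $Q$,*

$$\mathcal R^*(Q|P)\asymp\int\omega_P(x)^2\,dQ(x). \tag{6}$$

*In addition:*

1. *Suppose that $s\le1$, or that $s>d/2$ and $P$ is supported in $[0,1]^d$. Then $\mathbb E\,\omega(x)^2\asymp\omega_P(x)^2$ for all $x$, so the estimator (4) attains (6) without knowing $P$ or $Q$.*
2. *Suppose that $Q$ is supported in $[0,1]^d$ and $Q(B(x,2h))\le C_Q\,Q(B(x,h))$ for all $x\in[0,1]^d$ and $h>0$. Then, with constants depending also on $C_Q$,*

$$\mathcal R^*(Q|P)\asymp\int h(x)^{2s}\,dQ(x),\qquad h(x)=\sup\{h\in(0,1]:N\,P(B(x,h))\,h^{2s}\le1\}.$$

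**Remark 3.** Equation (6) gives the risk of each individual pair $(P,Q)$. The second statement shows that ball masses do suffice when the target is spread out, however singular the source is. Since $h(x)^{2s}\le h^{2s}+1/(NP(B(x,h)))$ for every $h$, it extends the upper bound of [5] to all $s$ for such targets.

In **binary classification**, the labels $y_i\in\{-1,1\}$ of a fixed source are independent with means $\eta(x_i)$, where $\eta\in\mathcal F$. The excess risk of a classifier $\hat g$ is

$$\mathcal E(\hat g,\eta)=\frac1M\sum_{x\in\mathcal D_1}|\eta(x)|\ \mathbb P(\hat g(x)\ne\operatorname{sign}\eta(x)).$$

**Corollary 1.2.** *Compute $\omega$ with $\sigma=1$ and $\epsilon=0$. The sign of the estimator (4) satisfies, for every $\eta\in\mathcal F$,*

$$\mathcal E(\hat g,\eta)\le\frac CM\sum_{x\in\mathcal D_1}\omega(x)\,e^{-\eta(x)^2/(4\omega(x)^2)}. \tag{7}$$

*For every $\eta_0\in\frac12\mathcal F$ and every classifier, some $\eta\in\mathcal F$ with $|\eta-\eta_0|\le\omega$ everywhere has*

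$$\mathcal E(\hat g,\eta)\ge\frac cM\sum_{x\in\mathcal D_1}\omega(x)\,\mathbb I\big(|\eta_0(x)|\le c\,\omega(x)\big). \tag{8}$$

*In particular, the minimax excess risk is $\asymp\frac1M\sum_{x\in\mathcal D_1}\omega(x)$.*

**Remark 4.** These bounds apply near each individual task. Accuracy is lost at the target points whose margin is at most of the order of their reconstruction error.

### 3.2. Simultaneously extremal functions

By duality, $\omega(x)$ is the largest value at $x$ of a smooth function that the source labels cannot reliably distinguish from zero. For $s\le1$, a small bump around $x$ is such a function. For $s>1$, the extremal function may extend far beyond the nearest neighbors of $x$, with a zero set that follows the source at many finer scales. The next result combines these functions without a loss in the number of scales.

We call $\mathcal K\subset\mathcal F$ *solid* if $f\in\mathcal K$, $g\in\mathcal F$ and $|g|\le|f|$ imply $g\in\mathcal K$.

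**Theorem 2.** *There are $m=m(d,s)\ge1$ and $c_0=c_0(d,s)>0$ with the following property. For every nonempty closed convex solid set $\mathcal K\subset\mathcal F$, there is a countable family $(g_j)$ such that*

1. *$mg_j\in\mathcal K$ for all $j$, and each point lies in the supports of at most $m$ of the $g_j$;*
2. *$\sum_j\xi_jg_j\in\mathcal F$ whenever $|\xi_j|\le1$ for all $j$;*
3. *$\max_j|g_j(x)|\ge c_0\sup_{f\in\mathcal K}f(x)$ for every $x\in\mathbb R^d$.*

**Remark 5.** The proof tracks the convex body of Taylor polynomials that $\mathcal K$ allows at a point. As we zoom in, each axis of this body passes a fixed length at most once, and only those scales need new functions. The use of such bodies, and the principle that their shape changes a bounded number of times across scales, come from work on Whitney's extension problem by Fefferman and Klartag [15] and by Carruth, Frei-Pearson, Israel and Klartag [16]. There they are used to construct interpolants.

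## 4. NEIGHBORHOOD DISTANCES IN MACHINE LEARNING

Theorem 1 provides a benchmark for distances that are defined through a kernel. Table 1 summarizes the comparison. Throughout this section $\epsilon=0$.

| Weights | Norm | Smoothness | Quantity measured | Reference |
|---|---|---|---|---|
| Signed | $\lVert\cdot\rVert_*$ | all $s$ | Minimax risk | Theorem 1 |
| Non-negative | Powered exponential kernel | $s<1$ | Minimax risk | Proposition 1 |
| Non-negative | Cosine kernel | $s\ge2$ | Risk of the best averaging rule | Proposition 1 |
| Either | Any fixed kernel | $s>1$, $d\ge2$ | Not the minimax risk | Theorem 3 |

**Table 1**: What the average reconstruction error measures, up to constants, over all pairs of datasets.

### 4.1. What the NNK distance measures

An *averaging rule* is an estimator $\sum_i\theta_i(x)y_i$ whose weights are non-negative and do not depend on the labels. Examples are the $k$-nearest neighbor, Nadaraya–Watson and NNK estimators with given parameters.

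**Proposition 1.** *The following hold for all $\sigma\ge0$.*

1. *If $s<1$ and $K(x,y)=\exp(-|x-y|^{2s})$, then $NNK_\sigma(\mathcal D_1|\mathcal D_2)\asymp\mathcal R^*(\mathcal D_1|\mathcal D_2)$ for all datasets.*
2. *If $s\ge2$, the data have unit norm, and $K(x,y)=\frac12(1+\langle x,y\rangle)$, then the smallest worst case risk of an averaging rule is $\asymp NNK_\sigma(\mathcal D_1|\mathcal D_2)$. The weights of (2) attain it up to a constant.*

The second kernel is the one used in the experiments of [12]. One might hope that a better kernel, perhaps with signed weights, would measure the unrestricted risk. The signed version of $\mathcal J$ is the posterior variance of a Gaussian process. Neither version succeeds.

**Theorem 3.** *Let $s>1$, $d\ge2$ and $\sigma=0$, and let $K$ be a positive semidefinite kernel.*

1. *Allow signed weights in (2). If $\Gamma^{-1}\omega(x)^2\le\mathcal J(x)\le\Gamma\omega(x)^2$ for all $x\in[0,1]^d$ and all sources of at most $N$ points in $[0,1]^d$, then $\Gamma\ge cN^{1/8}$.*
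2. *With non-negative weights, $K\ge0$ and $K(x,x)=1$, no finite $\Gamma$ works even for $N=2$.*

### 4.2. The triangle inequality

**Proposition 2.** *Let $d\ge2$.*

1. *For $\sigma=0$, there are datasets $\mathcal D_1,\mathcal D_2$ and a sequence of datasets $\mathcal D_3$ with*

   $$\mathcal R^*(\mathcal D_1|\mathcal D_3)=0,\qquad\mathcal R^*(\mathcal D_3|\mathcal D_2)\to0,\qquad\mathcal R^*(\mathcal D_1|\mathcal D_2)>0 .$$

   *The same is true of $NNK_0$ with the cosine kernel.*
2. *For any $\sigma$, any intermediate points $z_l$ and any weights $\theta_l$,*

   $$\omega(x)\le\Big\|\delta_x-\sum_l\theta_l\delta_{z_l}\Big\|_*+\sum_l|\theta_l|\,\omega(z_l).$$

The first statement disproves the triangle inequality of [12, Proposition 1]. It also excludes this inequality for any distance that tends to zero exactly when the transfer risk does. The second statement is a substitute, in which each intermediate point is weighted by how much the target relies on it.

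## 5. CONCLUSION

We showed that the minimax risk of transferring a smooth task is, up to a constant, the average error of reconstructing target points from the source. It can therefore be evaluated one point at a time, without labels, and one linear estimator is rate optimal for all targets. The NNK distance measures this risk for rough tasks, and the risk of the best averaging rule for smooth ones. Our constants deteriorate quickly with the dimension, and the smoothness and noise levels are taken as known. For random samples with $1<s\le d/2$, we have not determined when (6) can be attained without knowing $P$.

## Supplementary material

We first record two standard facts. The Bretagnolle–Huber inequality [17, Ch. 2] states that the two error probabilities of any test between two laws add up to at least $\frac12e^{-KL}$, where $KL$ is their Kullback–Leibler divergence.

The second fact is Taylor's theorem at scale $2^{-n}$. Let $J_xf=(\partial^\beta f(x))_{|\beta|\le r}\in\mathbb R^p$ be the jet of $f$ at $x$, where $p=\binom{d+r}{d}$. Let $T$ be the diagonal matrix with entries $2^{s-|\beta|}$, so that

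$$2^\alpha|\pi|\le|T\pi|\le2^s|\pi|\qquad(\pi\in\mathbb R^p). \tag{9}$$

For $f\in\mathcal F$, the *rescaled function* $u\mapsto2^{ns}f(x+2^{-n}u)$ has jet $T^nJ_xf$ at $0$, and its derivatives of order $r$ have Hölder constant at most $1$. Consequently there is $C_1\ge1$ such that, whenever $|x-y|\le2\sqrt d\,2^{-n}$,

$$|T^nJ_yf-U\,T^nJ_xf|\le C_1\qquad\text{for all }f\in\mathcal F. \tag{10}$$

Here $U$ is the matrix that translates polynomials by $2^n(y-x)$, and $\|U\|\le C_1$.

The proof of Theorem 2 in Section 6.4 uses no other result of this paper.

### 6.1. Proof of Theorem 1

*Proof.* Let

$$\mathcal K=\Big\{f\in\mathcal F:\sum_i(|f(x_i)|-\epsilon_i)_+^2\le\sigma^2\Big\}.$$

This set is closed, convex and solid. Its constraint says that $(f(x_i))_i$ lies in the sum of the box $\prod_i[-\epsilon_i,\epsilon_i]$ and the ball of radius $\sigma$. That sum has support function $S(\theta)=\sum_i\epsilon_i|\theta_i|+\sigma|\theta|$. For $f\in\mathcal F$, the quantity $\inf_\theta[f(x)-\sum_i\theta_if(x_i)+S(\theta)]$ therefore equals $f(x)$ if $f\in\mathcal K$ and $-\infty$ otherwise. Since $\mathcal F$ is compact and convex, Sion's minimax theorem gives

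$$\omega(x)=\sup_{f\in\mathcal K}f(x). \tag{11}$$

The bias of (4) is at most the sum of the first two terms in (3), and its standard deviation is the third term. This proves statement 1 and the upper bound in (5).

For statement 2, apply Theorem 2 to $\mathcal K$. Let $b_{ji}$ be the truncation of $g_j(x_i)$ to $[-\epsilon_i/m,\epsilon_i/m]$, and put $v_{ji}=g_j(x_i)-b_{ji}$. Since $mg_j\in\mathcal K$, we have $\sum_iv_{ji}^2\le\sigma^2$. Take $\xi_j$ independent and uniform on $\{-1,0,1\}$, and set

$$\eta=\sum_j\xi_jg_j,\qquad b_i=-\sum_j\xi_jb_{ji}.$$

Then $\eta\in\mathcal F$. Also $|b_i|\le\epsilon_i$, because at most $m$ of its terms are nonzero. The observations are $y_i=\sum_j\xi_jv_{ji}+\sigma\zeta_i$.

Fix $x$ with $\omega(x)>0$ and choose $j$ with $|g_j(x)|\ge c_0\omega(x)$. As in Assouad's method, condition on all $\xi_l$ with $l\ne j$, and also on the event $\xi_j\ne0$. Two equally likely hypotheses remain. Their observation laws have $KL\le2$, and coincide if $\sigma=0$. Their values of $\eta(x)$ differ by $2|g_j(x)|$, so an estimate with error below $|g_j(x)|$ identifies $\xi_j$. Hence

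$$\mathbb P\big(|\hat\eta(x)-\eta(x)|\ge c_0\omega(x)\big)\ge\tfrac23\cdot\tfrac14e^{-2}\ge\tfrac1{50}.$$

The prior does not depend on $x$. Averaging over $x\in\mathcal D_1$ gives $\mathcal R^*\ge(c_0^2/50)\,RD$. □

### 6.2. Proof of Corollary 1.1

*Proof.* Put $\nu=NP$ and $\mathcal K=\{f\in\mathcal F:\int f^2d\nu\le1\}$. Apply Theorem 2 and use the prior $\eta=\sum_j\xi_jg_j$. Changing the sign of $\xi_j$ gives $KL=2\int g_j^2d\nu\le2$. The argument of Section 6.1 then proves the lower bound in (6).

The minimax theorem, applied as in (11), gives

$$\omega_P(x)=\inf_{w\in L^2(\nu)}\ \|\delta_x-w\nu\|_*+\|w\|_{L^2(\nu)}. \tag{12}$$

The function $\omega_P$ is positive and continuous, and the objective is continuous in $x$. We can thus choose $w=w_x$, measurable in $x$ and taking countably many values, with objective below $2\omega_P(x)$. The estimator $\sum_iw(x_i)y_i$ has bias at most $\|\delta_x-w\nu\|_*$ and variance at most $2\|w\|_{L^2(\nu)}^2$. Its risk at $x$ is at most $8\omega_P(x)^2$, which proves (6).

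*Statement 1.* The estimator (4) has risk at most $\mathbb E\,\omega(x)^2$ at $x$. So (6) with $Q=\delta_x$ gives $\mathbb E\,\omega(x)^2\ge c\,\omega_P(x)^2$. We prove the reverse inequality in each case.

Let $s\le1$ and $t=\omega_P(x)$. As $\omega\le1$, we may assume $t<1$. For $t<t'\le1$, the function $(t'-|x-\cdot|^s)_+$ lies in $\mathcal F$ but not in $\mathcal K$. Letting $t'\downarrow t$ shows that $B=B(x,t^{1/s})$ has $\nu(B)\ge t^{-2}$. Let $N_B$ be the binomial number of samples in $B$. Equal weights on these samples, or zero weights if there are none, give $\omega(x)\le t+\sqrt{2/(N_B+1)}$. Finally, $\mathbb E[1/(N_B+1)]\le1/\nu(B)\le t^2$.

Let $s>d/2$ and fix $s'\in(d/2,s)$. After multiplication by a cutoff equal to one on the cube, $\mathcal F$ is bounded in the Sobolev space $H^{s'}$. Point masses have bounded norm in the dual Hilbert space. With $\theta_i=w_x(x_i)$, independence therefore gives

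$$\mathbb E\Big\|\sum_i\theta_i\delta_{x_i}-w_x\nu\Big\|_*^2\le C\|w_x\|^2_{L^2(\nu)},\qquad\mathbb E|\theta|^2=\|w_x\|^2_{L^2(\nu)}.$$

Using these weights in (3) gives $\mathbb E\,\omega(x)^2\le C\omega_P(x)^2$.

*Statement 2.* For $h<h(x)$, a smooth bump of height $ch^s$ supported in $B(x,h)$ belongs to $\mathcal K$. Hence $\omega_P(x)\ge c\,h(x)^s$.

Conversely, take $x\in[0,1]^d$ and $f\in\mathcal K$ with $f(x)>0$. For a constant $\Lambda'>\sqrt p$, let $n$ be the least non-negative integer with $|T^nJ_xf|\ge\Lambda'$, and put $\rho=2^{-n}$. Then $n\ge1$ and $|T^nJ_xf|\le2^s\Lambda'$, so $f(x)\le2^s\Lambda'\rho^s$.

The unit cube contains a cube of side $\rho$ with a corner at $x$. By equivalence of norms on polynomials, the Taylor polynomial of $f$ at $x$ has modulus at least $c\Lambda'\rho^s$ at some point $y_0$ of that cube. The Taylor remainder is at most $C_1\rho^s$. Fixing $\Lambda'$ large gives $|f(y_0)|\ge2\rho^s$.

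The rescaled function has a modulus of continuity depending only on $d$ and $s$ near this point. So $|f|\ge\rho^s$ on $B(y_0,2c'\rho)$ for a constant $c'\le1$. Since $\int f^2d\nu\le1$, it follows that $h(y)\ge c'\rho$ for all $y\in B(y_0,c'\rho)$. By doubling, this ball carries a fixed fraction of the $Q$-mass of $B(x,(\sqrt d+1)\rho)$. Therefore

$$\omega_P(x)\le C\sup_{\rho>0}\frac1{Q(B(x,\rho))}\int_{B(x,\rho)}h^s\,dQ .$$

The Hardy–Littlewood maximal inequality in $L^2(Q)$ and (6) finish the proof. □

### 6.3. Proof of Corollary 1.2

*Proof.* The estimator (4) has bias at most $\omega(x)$, and $|\theta(x)|\le\omega(x)$. Put $u=|\eta(x)|/\omega(x)$. By Hoeffding's inequality, the sign is wrong with probability at most $e^{-(u-1)_+^2/2}$. Since $ue^{-(u-1)_+^2/2}\le Ce^{-u^2/4}$, we obtain (7).

For (8), take $g_j$ and $\xi_j$ as in Section 6.1 and set $\eta=\eta_0+\frac14\sum_j\xi_jg_j\in\frac34\mathcal F$. At each point at most $m$ of the $g_j$ are nonzero, and $|g_j|\le\omega/m$. Hence $|\eta-\eta_0|\le\omega$.

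Two signs with means $a,a'\in[-\frac34,\frac34]$ have $KL\le(a-a')^2/(1-a'^2)\le\frac{16}7(a-a')^2$. Changing the sign of $\xi_j$ thus gives $KL\le\sum_ig_j(x_i)^2\le1$.

Fix $x$ with $|\eta_0(x)|\le c_0\omega(x)/8$, and $j$ with $|g_j(x)|\ge c_0\omega(x)$. With probability at least $3^{-m}$, we have $\xi_j\ne0$ and $\xi_l=0$ for all other $l$ with $g_l(x)\ne0$. On this event, the two values of $\xi_j$ give opposite signs of $\eta(x)$, and $|\eta(x)|\ge c_0\omega(x)/8$. Conditioning on the other coefficients and applying the testing inequality, the expected excess risk at $x$ is at least $c\,\omega(x)$. Averaging over $x$ proves (8). The last assertion follows by taking $\eta_0=0$. □

### 6.4. Proof of Theorem 2

*Proof.* **Step 1: critical scales.** Let $\mathbb B$ be the unit ball of $\mathbb R^p$. The set $\Sigma_x=\{J_xf:f\in\mathcal K\}\subset\sqrt p\,\mathbb B$ is compact, convex and symmetric. By John's theorem, applied in its span, there is a $p\times p$ matrix $A_x$ with

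$$A_x\mathbb B\subset\Sigma_x\subset\sqrt p\,A_x\mathbb B. \tag{13}$$

Let $\lambda_1(x,n)\ge\dots\ge\lambda_p(x,n)$ be the singular values of $T^nA_x$. Then $\lambda_1(x,0)\le\sqrt p$, and (9) gives

$$2^\alpha\lambda_i(x,n)\le\lambda_i(x,n+1)\le2^s\lambda_i(x,n). \tag{14}$$

Suppose that $|x-y|\le2\sqrt d\,2^{-n}$. By (10) and (13),

$$T^nA_y\mathbb B\subset\sqrt p\,UT^nA_x\mathbb B+C_1\mathbb B .$$

The $i$-th singular value of a matrix is the least $t$ such that its image of $\mathbb B$ lies within distance $t$ of a subspace of dimension less than $i$. With $C_2=C_1\sqrt p$, we conclude that

$$\lambda_i(y,n)\le C_2\big(\lambda_i(x,n)+1\big), \tag{15}$$

and the same holds with $x$ and $y$ exchanged.

Put $\Lambda=2C_2>\sqrt p$. For $1\le i\le\operatorname{rank}A_x$, let $n_i(x)$ be the least $n\ge0$ with $\lambda_i(x,n)\ge\Lambda$. Also put $n_0(x)=0$. These *critical scales* are finite and nondecreasing in $i$. For $i\ge1$ we have $n_i(x)\ge1$, so

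$$\Lambda\le\lambda_i(x,n_i(x))\le2^s\Lambda. \tag{16}$$

**Step 2: bounded overlap.** Call a half-open dyadic cube $I$ of side $2^{-n}$ *active* if $n$ is a critical scale of some $x\in I$. Let $3I$ be the closed concentric cube with three times the side.

If $I$ is active, $n\ge1$ and $y\in3I$, then (15) and (16) give an index $i$ with

$$1\le\lambda_i(y,n)\le C_2(2^s\Lambda+1).$$

By (14), for fixed $y$ and $i$ this holds for at most $C$ values of $n$. Moreover, $y$ lies in at most $4^d$ cubes $3I$ of any one size. So every point lies in $3I$ for at most a constant number $C_3$ of active cubes $I$.

**Step 3: the family.** For an active cube $I$ of side $2^{-n}$, let

$$\mathcal K_I=\{f\in\mathcal K:|T^nJ_xf|\le1\text{ for some }x\in I\}.$$

By (10), these functions satisfy $|T^nJ_yf|\le2C_1$ for all $y\in3I$. After rescaling $I$ to the unit cube, they lie in one fixed bounded subset of the Hölder space on the tripled cube. That subset is totally bounded in $C^r$. Put $\tau=1/(8\sqrt p)$. There is then a set $\mathcal G_I\subset\mathcal K_I$, with at most a constant number $C_4$ of elements, such that

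$$\text{for each }f\in\mathcal K_I\text{ some }g\in\mathcal G_I\text{ has }\ \sup_{x\in I}|T^nJ_x(f-g)|\le\tau. \tag{17}$$

Let $\chi_I$ be a rescaled copy of a fixed smooth cutoff, with values in $[0,1]$, equal to one on $I$ and supported in the interior of $3I$. For $g\in\mathcal G_I$, the rescaled product $\chi_Ig$ has Hölder norm at most a constant $C_5\ge1$. Since $2^{-n}\le1$, undoing the scaling gives $\chi_Ig/C_5\in\mathcal F$. By solidity, $\chi_Ig/C_5\in\mathcal K$.

Set $m=C_3C_4$, and let $(g_j)$ list the functions $\chi_Ig/(2mC_5)$ over all active $I$ and $g\in\mathcal G_I$. Statement 1 follows from Step 2.

In a finite sum $\sum_j\xi_jg_j$, at most $m$ terms contribute to a derivative at a point, and at most $2m$ contribute to a difference of derivatives at two points. Each term lies in $\mathcal F/(2m)$, so the sum lies in $\mathcal F$. The full sum is a pointwise limit of finite sums. This proves statement 2.

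**Step 4: the family is extremal at every point.** Fix $x$, and write $A=A_x$, $k=\operatorname{rank}A$ and $n_i=n_i(x)$. Define

$$G_n=\{\pi\in\Sigma_x:|T^n\pi|\le1\},\qquad H_n=\sup_{\pi\in G_n}|\pi_0|\le1,$$

where $\pi_0$ is the coordinate with $\beta=0$. Put $n_{k+1}=\infty$ and $H_\infty=0$. Let $\gamma$ be the maximum of $|g(x)|$ over active cubes $I\ni x$ and $g\in\mathcal G_I$. We claim that

$$H_{n_i}\le2\gamma+CH_{n_{i+1}}\qquad(0\le i\le k). \tag{18}$$

Write $n=n_i$ and $n'=n_{i+1}$, and fix a constant $L$ with $2^{s-\alpha L}\Lambda\le\tau$. If $n'\le n+L$, then $G_n\subset2^{sL}G_{n'}$ by (9), and (18) follows.

Suppose now that $n'>n+L$. Let $V$ be the span of the first $i$ right singular vectors of $T^nA$. If $i<k$, let $W$ be the span of the last $p-i$ right singular vectors of $T^{n'}A$. By (16), $|T^{n'}Aw|\le2^s\Lambda|w|$ on $W$. If $i=k$, let $W=\ker A$. In both cases, (9) and (16) give

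$$|T^nAv|\ge|v|\quad(v\in V),\qquad|T^nAw|\le\tau|w|\quad(w\in W).$$

Since $\tau<1$, we have $V\cap W=\{0\}$, and so $\mathbb R^p=V\oplus W$.

Take $f\in\mathcal K$ with $J_xf\in G_n$. The dyadic cube $I\ni x$ of side $2^{-n}$ is active, and $f\in\mathcal K_I$. Choose $g$ by (17). Since $J_x(f-g)\in2\Sigma_x$, (13) lets us write

$$J_x(f-g)=A(v+w),\qquad v\in V,\quad w\in W,\quad|v+w|\le2\sqrt p .$$

Then

$$|v|\le|T^nAv|\le\tau+\tau|w|\le\tau(1+2\sqrt p+|v|)\le\tfrac38+\tfrac18|v| .$$

It follows that $|v|\le|T^nAv|\le\frac12$ and $|w|\le3\sqrt p$. By (13), $Av\in\frac12G_n$. Likewise $Aw\in3\sqrt p\,2^s\Lambda\,G_{n'}$ if $i<k$, and $Aw=0$ if $i=k$. Taking the coordinate $\beta=0$,

$$|f(x)|\le\gamma+\tfrac12H_n+CH_{n'}.$$

The supremum of the left side over such $f$ is $H_n$, which proves (18).

Iterating (18) at most $p+1$ times gives $H_0\le C\gamma$. Since $\Sigma_x\subset\sqrt p\,G_0$, we get $\sup_{f\in\mathcal K}f(x)\le C\gamma$. Finally, $\chi_I(x)=1$ for $x\in I$, so $\max_j|g_j(x)|\ge\gamma/(2mC_5)$. This proves statement 3. □

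### 6.5. Proof of Proposition 1

*Proof. Statement 1.* By Theorem 1, it suffices to show that $\mathcal J(x)\asymp t^2$, where $t=\omega(x)$. For $0\le a\le1$, the cone $(a-|x-\cdot|^s)_+$ belongs to $\mathcal F$ and lies below $|f|$ for every $f\in\mathcal F$ with $f(x)=a$. By (11), $t$ is therefore the largest number in $[0,1]$ for which $u_i=(t-|x-x_i|^s)_+$ satisfies $|u|\le\sigma$.

We first show that $\mathcal J(x)\le3t^2$, using $\|\phi(x)-\phi(y)\|\le\sqrt2\,|x-y|^s$.

- If $t=1$, take $\theta=0$.
- If $t<1$ and $\sigma=0$, put weight one on a nearest neighbor, which has $|x-x_i|^s=t$.
- If $t<1$ and $\sigma>0$, then $\sigma^2=|u|^2\le t\sum_iu_i$. The weights $\theta=u/\sum_iu_i$ have $\sigma|\theta|\le t$ and residual at most $\sqrt2\,t$.

For the lower bound, assume $t>0$ and put $\rho=(t/2)^{1/s}$. Let $g=t\,\psi((\cdot-x)/\rho)$, where $\psi$ is a smooth bump supported in the unit ball with $0\le\psi\le\psi(0)=1$. The Fourier transform of $\exp(-|\cdot|^{2s})$ is a multiple of a stable density, and is at least $c(1+|z|)^{-d-2s}$ at frequency $z$ [18]. The squared kernel norm of $g$ is thus at most

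$$C\int|\hat g(z)|^2(1+|z|)^{d+2s}\,dz\le Ct^2\rho^{-2s}\le C .$$

Also $0\le g(x_i)\le2u_i$. For every $\theta$ we get

$$t=g(x)\le C\Big\|\phi(x)-\sum_i\theta_i\phi(x_i)\Big\|+2\sigma|\theta|,$$

and hence $t^2\le C\mathcal J(x)$.

*Statement 2.* For this kernel, the squared residual is

$$e(\theta)^2=\tfrac12\Big(1-\sum_i\theta_i\Big)^2+\tfrac12\Big|x-\sum_i\theta_ix_i\Big|^2 .$$

We use test functions as in Korovkin's theorem. On the unit sphere, the constant function and the $d$ coordinate functions agree with members of $C\mathcal F$. Averaging the risk over these $d+1$ functions shows that every averaging rule has worst case risk at least $c\,NNK_\sigma(\mathcal D_1|\mathcal D_2)$.

Conversely, let $\theta\ge0$ and $v=\sum_i\theta_i(x_i-x)$, so that $|v|\le2e(\theta)$. On the sphere, $\sum_i\theta_i|x_i-x|^2=-2\langle x,v\rangle$. Since $s\ge2$, Taylor's theorem bounds the bias by

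$$\Big|1-\sum_i\theta_i\Big|+C|v|+C\sum_i\theta_i|x_i-x|^2\le C\,e(\theta).$$

The variance is $\sigma^2|\theta|^2$, so the weights of (2) have risk at most $C\mathcal J(x)$ at $x$. □

### 6.6. Proof of Theorem 3

*Proof.* Write $\omega(x|S)$ for the reconstruction error with source $S$. By (11), it is the largest value at $x$ of a function in $\mathcal F$ that vanishes on $S$. Put $\kappa=\sqrt\Gamma\ge1$ and $\mu=\min(s-1,1)$. Gradients of functions in $\mathcal F$ are bounded and $\mu$-Hölder with constant $C$.

*Statement 1.* By assumption, the distance from $\phi(x)$ to the span of $\phi(S)$ is within a factor $\kappa$ of $\omega(x|S)$. We may assume that $n=\lfloor(N-1)/2\rfloor\ge r+2$. Take a small $t\in(0,1)$ and put $h=t/n$. In the plane of the first two coordinates, define

$$E=\{(ih,0):0\le i\le n\},\quad a_i=((i-\tfrac12)h,0),\quad a_i'=a_i+(0,h^s),\quad x=(0,t),$$

for $1\le i\le n$. A *selection* $S$ consists of $E$ and one point from each pair $\{a_i,a_i'\}$. We need three estimates.

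**(a)** We have $\omega(a_i|E),\ \omega(a_i'|E)\le Ch^s$ and $\omega(x|E)\le Ct$. Indeed, let $f$ vanish on $E$. By Rolle's theorem, each of $f,\partial_1f,\dots,\partial_1^rf$ has a zero on the axis within $Ch$ of $a_i$. Integrating gives $|f(a_i)|\le Ch^s$. The other two bounds follow because $f$ is Lipschitz.

**(b)** For a selection $S$, we have $\omega(x|S)\ge ct$, and $\omega(z|S)\ge ch^s$ for each unselected point $z$ of a pair. To see this, let $\psi$ be a smooth bump supported in $(-\frac12,\frac12)$ with $\psi(0)=1$, and consider

$$z\mapsto z_2-\sum_{i:\,a_i'\in S}h^s\,\psi\big(z_1/h-i+\tfrac12\big).$$

On the unit cube, this function agrees with a member of $C\mathcal F$. It vanishes on $S$, equals $t$ at $x$, and has modulus $h^s$ at the unselected points.

**(c)** We have $\omega(x|E\cup\{a_i,a_i'\})\le Ct^{1+\mu}$. If $f$ vanishes on this set, then $\partial_2f$ has a zero between $a_i$ and $a_i'$. So $|\partial_2f|\le Ct^\mu$ on the segment from $0$ to $x$, and $f(0)=0$.

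Let $u_i,u_i',u$ be the projections of $\phi(a_i),\phi(a_i'),\phi(x)$ onto the orthogonal complement of $\phi(E)$. By (a), $\|u_i\|,\|u_i'\|\le C\kappa h^s$ and $\|u\|\le C\kappa t$.

Fix a selection $S$. By (b), some unit vector $v\perp\phi(S)$ has $\langle v,u\rangle\ge ct/\kappa$. Suppose that $a_i\in S$, so that $\langle v,u_i\rangle=0$. Projecting $u$ onto the span of $u_i,u_i'$ and using (c),

$$u=\lambda u_i+\lambda'u_i'+e,\qquad\|e\|\le C\kappa t^{1+\mu},\qquad\|\lambda u_i+\lambda'u_i'\|\le C\kappa t .$$

By (b), the distance from $u_i'$ to the span of $u_i$ is at least $ch^s/\kappa$. Hence $|\lambda'|\le C\kappa^2t/h^s$. Choose $t$ so small, depending on $\kappa$, that $\|e\|\le\frac12\langle v,u\rangle$. Taking the inner product with $v$ then gives $|\langle v,u_i'\rangle|\ge ch^s/\kappa^3$. If $a_i'\in S$, the same holds with $u_i$ and $u_i'$ exchanged.

Put $\xi_i=1$ if $a_i\in S$ and $\xi_i=-1$ otherwise. We have shown that, for every choice of signs, the operator

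$$Z=\sum_{i=1}^n\xi_i\,(u_i'\otimes u_i'-u_i\otimes u_i)$$

has $\langle v,Zv\rangle\ge cnh^{2s}/\kappa^6$ for some unit vector $v$. For independent uniform signs, the mean of its squared Hilbert–Schmidt norm is at most $Cn\kappa^4h^{4s}$. Thus $cn/\kappa^6\le C\sqrt n\,\kappa^2$, which gives $\Gamma=\kappa^2\ge cN^{1/8}$.

*Statement 2.* Take three collinear points with spacing $t$. Each has reconstruction error at least $ct$ from any one of the others, as affine functions show. Each has error at most $Ct^{1+\mu}$ from the other two, by Rolle's theorem. Let $\phi_1,\phi_2,\phi_3$ be their unit feature vectors, and suppose that $\kappa$ is finite.

Since $K\ge0$, the distance from one feature vector to the ray of another equals its distance to the line. So the components of $\phi_1$ and $\phi_2$ orthogonal to $\phi_3$ have length at least $ct/\kappa$. The first component is within $C\kappa t^{1+\mu}$ of a non-negative multiple of the second. The angle between them therefore tends to zero with $t$.

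This is the angle at $\phi_3$ of the spherical triangle $\phi_1\phi_2\phi_3$, and the same argument applies at the other two vertices. But the angles of a spherical triangle, possibly degenerate, add up to at least $\pi$. This is a contradiction. □

### 6.7. Proof of Proposition 2

*Proof.* Let $\mathcal D_1=\{e_1\}$ and $\mathcal D_2=\{e_2\}$. Let $\mathcal D_3$ consist of $e_1$ and $n$ distinct unit vectors within distance $1/n$ of $e_2$. Since $\mathcal D_1\subset\mathcal D_3$, both $RD$ and $NNK_0$ vanish at $(\mathcal D_1|\mathcal D_3)$.

With source $\mathcal D_2$, the functions $\omega$ and $\mathcal J$ are continuous, at most one, zero at $e_2$ and positive at $e_1$. So both distances are positive at $(\mathcal D_1|\mathcal D_2)$, and tend to zero at $(\mathcal D_3|\mathcal D_2)$ as $n\to\infty$. Theorem 1 carries these facts over to $\mathcal R^*$.

For statement 2, let $\mathcal K$ be as in Section 6.1. Every $f\in\mathcal K$ satisfies

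$$f(x)\le\Big\|\delta_x-\sum_l\theta_l\delta_{z_l}\Big\|_*+\sum_l|\theta_l|\,|f(z_l)|,$$

and $|f(z_l)|\le\omega(z_l)$ by (11). Taking the supremum over $f$ completes the proof. □
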